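\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\lnd}{\operatorname{\underline{ln}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Approximability of the Nash Social Welfare Maximization\\ with Additive Valuations as a Function of the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximizing the Nash social welfare of indivisible goods admits approximation schemes for identical additive valuations and is APX-hard for general additive valuations. These are the two extreme values of the rank $d$ of the utility matrix, and we determine what happens in between. For $n$ agents of equal weight, we give an algorithm with relative error $O(n^{-c/d})$ whose running time is a fixed polynomial, independent of $d$. We also show that relative error $c'n^{-C/d}$ is NP-hard to achieve. Here $c$, $c'$, and $C$ are positive absolute constants. Thus, for equal weights, there is a PTAS when $d=o(\log n)$, and there is none when $d=\Theta(\log n)$ unless ${\rm P}={\rm NP}$. For arbitrary weights, we give an additive approximation scheme that runs in $2^{(1/\ve)^{O(d)}}$ times polynomial time. Its output is as good as an optimal allocation in which each agent gives up at most an $\ve$ fraction of the utility of one good. The exponent $O(d)$ is optimal under the Exponential Time Hypothesis. Our algorithms rest on the fact that the dual prices of a configuration LP rescale any low-rank instance so that the relevant agents fall into few clusters.
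\end{abstract}

\section{Introduction}

\subsection{Nash Social Welfare Maximization}

Let $\cala=\{1,\dots,n\}$ be a set of agents and $\calg=\{1,\dots,m\}$ a set of indivisible goods. Agent $i$ has a utility $v_{ij}\ge 0$ for good $j$, and she values a set $S$ of goods at $v_i(S)=\sum_{j\in S}v_{ij}$. She also has a weight $w_i>0$, where $\sum_i w_i=1$. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ partitions $\calg$ among the agents, and its \emph{Nash social welfare} \cite{KN79} is
\[
f(\pi)=\prod_{i\in\cala}v_i(\pi_i)^{w_i}.
\]
The standard case is that of \emph{equal weights} $w_i=1/n$. In that case a maximizer with positive welfare is Pareto optimal and envy-free up to one good \cite{CKM19}, which is one reason why this objective is central in fair division.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textsc{Additive NSW}\\
\textbf{Input:} Agents $\cala$, goods $\calg$, rational utilities $v_{ij}\ge0$, and rational weights $w_i>0$ with sum $1$.\\
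\textbf{Output:} An allocation $\pi$ for which $f(\pi)$ is maximum.}}
\medskip

We write $\OPT$ for the optimal value, $|I|$ for the encoding length of an instance $I$, and $w_{\max}=\max_i w_i$. The \emph{rank} $d$ of an instance is the rank of the matrix $(v_{ij})$ over $\R$; we assume that this matrix is nonzero.

Rank one means that the valuations are identical up to scaling. The rank is at most $d$ when the goods have $d$ numerical attributes and every agent applies her own linear formula to them. It is also at most $d$ when there are only $d$ kinds of agents or $d$ kinds of goods. However, already at rank two, no two agents and no two goods need be alike.

\subsection{Our Contribution: Approximability at Every Rank}

The two ends of the range of $d$ have been studied separately. For general additive valuations with equal weights, Cole and Gkatzelis \cite{CG15} obtained the first constant approximation ratio. The ratio $e^{1/e}+\ve$ is due to Barman et al.~\cite{BKV18} for equal weights and to Feng and Li \cite{FL24} for arbitrary weights. Viswanathan \cite{Vis26} recently went below $e^{1/e}$ for equal weights. The problem is APX-hard \cite{Lee17}, and ratios below $\sqrt{8/7}$ are NP-hard \cite{GHM18}.

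For identical valuations with equal weights, Nguyen and Rothe \cite{NR14} gave a PTAS. Inoue and Kobayashi \cite{IK22} asked how much more accuracy is available than a PTAS promises. They achieved additive error $\ve v_{\max}$ in $(nm/\ve)^{O(1/\ve)}$ time, where $v_{\max}$ is the largest utility.

We determine the accuracy available in polynomial time at every rank, up to the values of absolute constants. No factorization of the utility matrix is assumed, nonnegative or otherwise, and the utilities may differ by arbitrarily large factors. All our algorithms are deterministic.

\begin{theorem}\label{thm:poly}
There are an absolute constant $c>0$ and a polynomial-time algorithm that, given an instance of \textsc{Additive NSW} of any rank $d$, returns an allocation $\pi$ with
\[
f(\pi)\ge\bigl(1-4w_{\max}^{c/d}\bigr)\OPT .
\]
For equal weights, the relative error is thus at most $4n^{-c/d}$. The polynomial bounding the running time does not depend on $d$.
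\end{theorem}

\begin{theorem}\label{thm:hard}
There are absolute constants $c',C>0$ with the following property. Let $d(n)$ be either a positive integer constant, or an integer function with $d(n)\ge7$ that is computable in $\poly(n)$ time. For instances with $n$ agents, equal weights, and rank at most $d(n)$, it is NP-hard to distinguish $\OPT\ge1$ from $\OPT<1-c'n^{-C/d(n)}$.
\end{theorem}

We make no attempt to optimize the constants. The two theorems locate the rank at which approximation schemes cease to exist.

\begin{corollary}\label{cor:threshold}
Suppose that the weights are equal. For every function $d(n)=o(\log n)$, the instances of rank at most $d(n)$ admit a PTAS. For every $\kappa>0$, the instances of rank at most $\kappa\log n$ admit no PTAS unless ${\rm P}={\rm NP}$.
\end{corollary}

Theorem~\ref{thm:poly} says little when a few agents carry much of the weight. Our second algorithm handles arbitrary weights, and its error is additive in the spirit of \cite{IK22}. Let $v_i^{\max}=\max_j v_{ij}$ and
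\[
\OPT_\ve=\max_{\pi}\ \prod_{i\in\cala}\Bigl(v_i(\pi_i)-\ve\min\{v_i^{\max},\,v_i(\pi_i)\}\Bigr)^{w_i}.
\]
In this benchmark an agent loses at most an $\ve$ fraction of one good, however large her bundle is. Clearly $\OPT_\ve\ge(1-\ve)\OPT$.

\begin{theorem}\label{thm:scheme}
There is an algorithm that, given $0<\ve\le1/2$ and an instance $I$ of \textsc{Additive NSW} with arbitrary weights and rank $d$, returns an allocation $\pi$ with $f(\pi)\ge\OPT_\ve$ in $2^{(1/\ve)^{O(d)}}\poly(|I|)$ time.
\end{theorem}

Part (a) of the next proposition shows that Theorem~\ref{thm:scheme} contains the guarantee of Inoue and Kobayashi, with $\ve$ removed from the exponent of the input size. Part (b) shows that their form of the guarantee cannot be kept beyond rank one, which is why we charge the error to individual agents. Part (c) shows that the shape of the running time is optimal under the Exponential Time Hypothesis (ETH) \cite{IP01}.

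\begin{proposition}\label{prop:limits}
Suppose that the weights are equal, and let $v_{\max}=\max_{i,j}v_{ij}$.
\begin{enumerate}
\item[(a)] For identical valuations and $0<\ve\le1/2$, we have $\OPT_\ve\ge\OPT-2\ve v_{\max}$.
\item[(b)] For every constant $K$, it is NP-hard to find an allocation $\pi$ with $f(\pi)\ge\OPT-Kv_{\max}$ in instances of rank two.
\item[(c)] Under ETH, there is an absolute constant $c''>0$ such that, for every fixed $d\ge7$, no approximation scheme achieves $f(\pi)\ge(1-\ve)\OPT$ on instances of rank at most $d$ in $2^{(1/\ve)^{c''d}}\poly(|I|)$ time.
\end{enumerate}
\end{proposition}

\subsection{Related Work: Approximation Schemes and Low Rank}

Garg et al.~\cite{GHMV21} gave a PTAS for identical valuations with arbitrary weights and an FPTAS for a constant number of agents. For equal weights, Nguyen and Elbassioni \cite{NE26} gave an FPTAS for a fixed number of kinds of goods and a PTAS for a fixed number of kinds of agents, even with multiplicities encoded in binary. They credit the Nash welfare case of the latter result to Nguyen, Elbassioni, and Rothe. All these schemes rely on the utility matrix having few distinct rows or columns.

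Additive approximation schemes for load balancing were introduced by Buchem et al.~\cite{BRVW21}, whose algorithm is the subroutine of \cite{IK22}. Jansen et al.~\cite{JOS26} recently obtained efficient versions. We do not use these algorithms.

Low rank was proposed as a parameter for makespan minimization on unrelated machines by Bhaskara et al.~\cite{BKTW13}. That problem is APX-hard already at rank three \cite{CMYZ17}, in contrast with Corollary~\ref{cor:threshold}. Kroer and Peysakhovich \cite{KP19} used approximate twins in large low-rank markets whose feature vectors are drawn from fixed compact sets. A worst-case instance comes with no such compact set, and producing one is the main step of our proof.

We build on several known techniques. The configuration LP with logarithmic profits is due to Feng and Li \cite{FL24}, who round it with the slots of Shmoys and Tardos \cite{ST93}. We let a configuration repeat a good, as in the LP of Gilmore and Gomory \cite{GG61}. Rounding a basic solution over few size classes is standard in bin packing \cite{KK82}. Our hardness proof adapts the reduction with dummy items of Lenstra et al.~\cite{LST90}, and it starts from the following result.

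\begin{theorem}[Petrank \cite{Pet94}]\label{thm:petrank}
There are constants $0<\gamma<1$ and $\Delta\ge1$ for which the following problem is NP-hard. We are given three disjoint sets of size $k$ and a family of triples with one element from each set, where every element lies in at most $\Delta$ triples. The task is to distinguish the case that there are $k$ disjoint triples from the case that there are at most $(1-\gamma)k$ disjoint triples.
\end{theorem}

\subsection{Technical Highlights}

Our plan is to group the agents into few types of nearly identical agents, and to let each type pool its share of an optimal LP solution. Within a type, all but $\poly(1/\ve)$ agents can then be served almost without loss. Three issues arise.

First, low rank does not by itself give few types. An agent may value some goods exponentially more than the bundle she ends up with, so normalizing the rows of the matrix loses the information that matters. We take the normalization from the dual of the LP. A configuration used by the LP either draws almost all its value from one good, or it is cheap (Lemma~\ref{lem:price}). Configurations of the first kind form a matching problem and need no types. On the goods in cheap configurations, dual feasibility bounds the utility per unit price of \emph{every} agent of similar weight; this is where repeated goods are needed. The rescaled agents therefore lie in a ball of radius $\poly(1/\ve)$ in a $d$-dimensional space, and they form $(1/\ve)^{O(d)}$ clusters (Lemma~\ref{lem:types}).

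Second, the few badly served agents cannot be discarded, because a single empty bundle makes $f$ zero. We show that a leftover of fractional size $\varphi$ can be served with a logarithmic loss of $O(\ln(1/\ve))+\ln(1/\varphi)$. This is affordable because $\varphi\ln(1/\varphi)$ is bounded. All remaining decisions are then made by one bipartite matching.

Third, the loss of this rounding is proportional to the weight of the heaviest agent whose bundle may be worth only a few goods. For Theorem~\ref{thm:scheme}, we branch on the shape of her bundle. If the rounding has missed the target, then her bundle in the benchmark has a small reduced cost, which leaves a bounded number of shapes. Each agent on whom we branch contributes a definite amount to the permitted error, and this bounds the depth.

Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:analysis} proves Theorems~\ref{thm:poly} and~\ref{thm:scheme}, and Section~\ref{sec:hard} proves the remaining statements.

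\section{Description of the Algorithm}\label{sec:alg}

In this section and in the lemmas and propositions of Section~\ref{sec:analysis}, $1/\ve$ is an integer with $\ve\le1/2$. We set
\[
q=(10/\ve)^4,\qquad \eta=1/q,\qquad \Phi=q^{5d+6}.
\]
Then $160000\le q\le\ve^{-20}$, and so $\Phi\le\ve^{-220d}$. Since $6+\ln(16q)\le\sqrt q/2$, we have
\begin{equation}\label{eq:eta}
\eta\,(6+\ln(16q))\le\ve^2/200 .
\end{equation}
For a rational $s>0$, let $\lnd s$ be a rational number in $[\ln s-\eta,\ln s]$ computed by a fixed polynomial-time procedure.

\subsection{Preprocessing, Slots, and Patterns}

A bipartite matching computation tells us whether $\OPT=0$, in which case any allocation will do. We assume $\OPT>0$ and scale every row so that $v_i^{\max}=1$. This preserves the rank, and it multiplies $f$, $\OPT$, and $\OPT_\ve$ by the same factor.

For $s>0$ and $\delta>0$, define
\[
g_\delta(s)=\ln s-\frac{\delta}{1+s}.
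\]
This function is increasing and concave in $s$. For $\delta<1$, the inequality $\ln(1-t)\le-t$ gives
\begin{equation}\label{eq:g}
g_\delta(s)\ge\ln\bigl(s-\delta\min\{1,s\}\bigr).
\end{equation}

A \emph{fractional bundle} is a vector $y\in\R_{\ge0}^{\calg}$, and we identify a set of goods with its characteristic vector. For $a\in\R^{\calg}$, we write $a(y)=\sum_ja_jy_j$.

Fix $a\in\R_{\ge0}^\calg$ and an integer $Q\ge2$. A good $j$ has \emph{class} $0$ if $a_j<1/Q$, and class $\lfloor Q^2a_j\rfloor\ge Q$ otherwise. The \emph{$(a,Q)$-pattern} of $y$ is the vector $z=(z_0,z_Q,z_{Q+1},\dots)$ with
\[
z_0=\sum_{j\text{ of class }0}a_jy_j,\qquad z_k=\sum_{j\text{ of class }k}y_j\quad(k\ge Q).
\]
It depends linearly on $y$. It is \emph{integral} if $z_k\in\Z$ for all $k\ge Q$. We put
\[
\lambda(z)=z_0+\sum_{k\ge Q}\frac{k z_k}{Q^2}-\frac1Q .
\]
Since $k/(k+1)\ge1-1/Q$ for $k\ge Q$, the pattern $z$ of $y$ satisfies
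\begin{equation}\label{eq:pattern}
(1-1/Q)\,a(y)-1/Q\le\lambda(z)\le a(y).
\end{equation}

Let $\bot$ be a dummy good of value zero that is available in unlimited supply. A \emph{slot} is a probability vector on $\calg\cup\{\bot\}$. To \emph{cut $y$ into slots} is to give a list of slots whose sum, restricted to $\calg$, equals $y$. A \emph{selection} picks one element from the support of each slot, and its $a$-value is the sum of the values of the picks. The following lemma is the rounding idea of \cite{ST93}.

\begin{lemma}\label{lem:slots}
Let $y$ be a fractional bundle.
\begin{enumerate}
\item[(a)] If $a_j\le t$ on the support of $y$, then $y$ can be cut into slots so that every selection has $a$-value in $[a(y)-t,\,a(y)+t]$.
\item[(b)] If the $(a,Q)$-pattern $z$ of $y$ is integral, then $y$ can be cut into slots so that every selection has $a$-value at least $\lambda(z)$.
\end{enumerate}
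\end{lemma}

\begin{proof}
(a) Lay out intervals of lengths $y_j$ in nonincreasing order of $a_j$, pad with $\bot$ to an integer length, and cut at the integers. Let $l_k$ and $u_k$ be the smallest and largest values in the support of the $k$th slot. Both $a(y)$ and the value of any selection lie in $[\sum_kl_k,\sum_ku_k]$. Since $u_{k+1}\le l_k$, this interval has length at most $u_1\le t$.

(b) For $k\ge Q$, cut the part of $y$ in class $k$ into $z_k$ slots without padding. Each of them yields at least $k/Q^2$. Apply (a) with $t=1/Q$ to the part in class $0$.
\end{proof}

\subsection{Linear Programming Relaxation}

For the sake of Theorem~\ref{thm:scheme}, we allow a set $\Pi$ of \emph{pins}, at most one per agent. Theorem~\ref{thm:poly} needs only $\Pi=\emptyset$. A pinned agent $i$ receives a fractional bundle $y_i$, and her pin specifies linear constraints on $y_i$ and a profit $c_i^\Pi(y_i)$. There are two kinds of pins.
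\begin{itemize}
\item The \emph{one-good pin} requires $y_i$ to be a probability vector on $\{j\mid v_{ij}>0\}$. The profit is $\sum_jy_{ij}\lnd v_{ij}$.
\item A \emph{pattern pin} $(h,Q,z)$, where $h>0$ and $z$ is integral with $\lambda(z)>0$, requires $y_i$ to have $(v_i/h,Q)$-pattern $z$. The profit is the constant $\ln(h\lambda(z))$.
\end{itemize}
Agents without a pin are \emph{free}.

A \emph{configuration} is a vector $S\in\Z_{\ge0}^\calg$ with $\sum_jS_j\le m$, that is, a multiset of at most $m$ goods. Let $\calc_i$ be the set of configurations with $v_i(S)>0$. Given profits $c_i(S)$, we consider the program
\begin{align*}
\text{maximize}\quad&\sum_{i\text{ free}}w_i\sum_{S\in\calc_i}c_i(S)x_{iS}+\sum_{i\text{ pinned}}w_ic_i^\Pi(y_i)\\
\text{subject to}\quad&\sum_{S\in\calc_i}x_{iS}=1&&(i\text{ free}),\\
&\sum_{i\text{ free}}\sum_{S\in\calc_i}S_jx_{iS}+\sum_{i\text{ pinned}}y_{ij}\le1&&(j\in\calg),\\
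&x\ge0,\quad y\ge0,\quad\text{each $y_i$ satisfies its pin.}
\end{align*}
We write $\LP(\Pi)$ for both the program and its optimal value. Let $\alpha_i\in\R$ and $\beta_j\ge0$ be the dual variables of the first two families of constraints. The dual constraint for $x_{iS}$ is $\alpha_i+\beta(S)\ge w_ic_i(S)$. We choose the profits so that the program can be solved exactly.

\begin{lemma}\label{lem:lp}
There are rational profits with
\begin{equation}\label{eq:profit}
g_\ve(v_i(S))\le c_i(S)\le g_{\ve/2}(v_i(S))\qquad(S\in\calc_i)
\end{equation}
for which the following holds. In time polynomial in $|I|$, $1/\ve$, and the encoding length of $\Pi$, we can either detect that $\LP(\Pi)$ is infeasible, or find an optimal solution with polynomial support together with an optimal dual solution.
\end{lemma}

\begin{proof}
Let $\rho=\ve/(16m^2)$. For $S\in\calc_i$, let $t$ be the largest utility of $i$ for a good in $S$. Let $\hat v$ be the value of $S$ after every utility is rounded up to a multiple of $\rho t$. Then $v_i(S)\le\hat v\le(1+m\rho)v_i(S)$. The derivative of $g_\ve(s)$ with respect to $\ln s$ is at most $2$, so $g_\ve(\hat v)\le g_\ve(v_i(S))+\ve/(8m)$. Let $c_i(S)$ be a rational number in $[g_\ve(\hat v),\,g_\ve(\hat v)+\ve/(8m)]$, computed from $\hat v$ by a fixed procedure. We have $v_i(S)\le m$, and $g_{\ve/2}(s)-g_\ve(s)\ge\ve/(4m)$ for $s\le m$. This gives (\ref{eq:profit}).

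The profit depends only on $t$ and on the integer $\hat v/(\rho t)\le m/\rho$. For each agent and each such pair, a knapsack dynamic program finds a configuration minimizing $\beta(S)$. Hence the dual constraints for the variables $x_{iS}$ can be separated exactly. The other dual constraints are explicit, and the constant profits of pattern pins do not affect the optimization. The claim follows from the ellipsoid method \cite[Chapter 6]{GLS88}.
\end{proof}

\subsection{Main Procedure}\label{sec:main}

The procedure {\sc Round} converts optimal primal and dual solutions $(x,y)$ and $(\alpha,\beta)$ of $\LP(\Pi)$ into an allocation.

A free agent $i$ \emph{uses} $S$ if $x_{iS}>0$. She is \emph{rich} if $v_i(S)\ge4/\ve$ for every $S$ she uses, and \emph{ordinary} otherwise. A configuration $S\in\calc_i$ is \emph{concentrated} for $i$ if it contains a good $j$ with $v_{ij}>(1-\eta)v_i(S)$, called its \emph{main good}. Otherwise it is \emph{spread} for $i$.

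\paragraph{Step 1: Types.}
Let $\cala'$ be the set of ordinary agents who use a spread configuration. For $i\in\cala'$, let $h_i$ be the least value $v_i(S)$ among the spread configurations she uses, and let $P_i$ be the sum of $x_{iS}$ over these configurations.

Split $\cala'$ into \emph{groups} by repeating the following operation: let $W$ be the largest weight of a remaining agent, and form a group from all remaining agents of weight greater than $W/(1+\eta)$.

Consider the group with top weight $W$. Let $\calg_W$ be the set of goods that occur in the spread configurations used by its members. Put $p_j=\beta_j/W+1/m$, and represent each member $i$ by the point
\[
\Bigl(\frac{v_{ij}}{h_ip_j}\Bigr)_{j\in\calg_W}.
\]
Greedily choose a maximal set of \emph{centers} among these points with pairwise $\ell_\infty$-distances greater than $\eta^2/2$. Assign each member to a center within distance $\eta^2/2$. The members assigned to the same center form a \emph{type}.

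\paragraph{Step 2: Offers.}
Fix a type $\theta$ in the group with top weight $W$. Let $\Omega$ be the set of pairs $(i,S)$ such that $i\in\theta$ uses the spread configuration $S$. Define
\[
M=\sum_{\Omega}x_{iS}=\sum_{i\in\theta}P_i,\qquad Y=\sum_\Omega x_{iS}\,S,\qquad a_j=\min_{i\in\theta}\frac{v_{ij}}{h_i}\quad(j\in\calg).
\]
Let $z^S$ and $Z$ be the $(a,q)$-patterns of $S$ and $Y$. Each $z^S$ is integral, and Lemma~\ref{lem:types} will show that $\lambda(z^S)\ge1/2$. Compute a basic optimal solution $\xi$ of
\begin{equation}\label{eq:sparse}
\max\Bigl\{\sum_\Omega\xi_{iS}\lnd\lambda(z^S)\ \Bigm|\ \sum_\Omega\xi_{iS}=M,\ \ \sum_\Omega\xi_{iS}z^S=Z,\ \ \xi\ge0\Bigr\}.
\end{equation}
The restriction of $x$ to $\Omega$ is feasible for this program.

For each pair with $\xi_{iS}>0$, define $y^S_j=Y_jz^S_k/Z_k$, where $k$ is the class of $j$. If $Z_k=0$, then $z_k^S=0$ and we set $y_j^S=0$. The fractional bundle $y^S$ has pattern $z^S$, and
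\begin{equation}\label{eq:pool}
\sum_{\Omega:\ \xi_{iS}>0}\xi_{iS}\,y^S\le Y .
\end{equation}

We now create the \emph{offers} of $\theta$. An offer $o$ is either a good or a \emph{ticket}, which is a new object owning a list of slots. It has a \emph{mass} $\mu_o$ and a \emph{guarantee} $\lambda_o$. For each pair with $\xi_{iS}>0$, let $\varphi=\xi_{iS}-\lfloor\xi_{iS}\rfloor$ and $J=\{j\mid a_j\ge\eta\varphi\}$, and do the following.
\begin{enumerate}
\item[(O1)] Create $\lfloor\xi_{iS}\rfloor$ tickets of mass $1$ and guarantee $\lambda(z^S)$. The slots of each are cut from its own copy of $y^S$ by Lemma~\ref{lem:slots}(b).
\item[(O2)] If $\varphi>0$ and $\sum_{j\in J}y^S_j\ge1$, choose a nonnegative vector $y'\le\varphi y^S$ that is supported on $J$ and has coordinate sum $\varphi$. Offer each good $j$ in its support with mass $y'_j$ and guarantee $\eta\varphi$.
\item[(O3)] If $\varphi>0$ and $\sum_{j\in J}y^S_j<1$, create one ticket of mass $\varphi$ and guarantee $\eta\varphi$. Its slots are cut from the restriction of $\varphi y^S$ to $\calg\setminus J$ by Lemma~\ref{lem:slots}(a).
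\end{enumerate}
The offers of $\theta$ have total mass $M$.

\paragraph{Step 3: Matching.}
For a rich agent $i$, let $u_i=\sum_Sx_{iS}v_i(S)$. Cut $\sum_Sx_{iS}S$ into slots owned by $i$, using Lemma~\ref{lem:slots}(a) for $v_i$ with $t=1$. For an agent with a pattern pin, cut $y_i$ into slots owned by her, using Lemma~\ref{lem:slots}(b).

We form a bipartite multigraph. Its left nodes are all slots, all ordinary agents, and all agents with a one-good pin. Its right nodes are the goods and the tickets, each of capacity one, and $\bot$, of unlimited capacity. Every edge has a weight, and also an \emph{amount} that is used only in the analysis.
\begin{enumerate}
\item[(E1)] A slot $\sigma$ is joined to each $j$ in its support, with amount $\sigma_j$. The weight is $w_iv_{ij}/u_i$ if a rich agent $i$ owns $\sigma$, and zero otherwise.
\item[(E2)] An agent $i$ with a one-good pin is joined to each $j$ with $y_{ij}>0$, with amount $y_{ij}$ and weight $w_i\lnd v_{ij}$.
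\item[(E3)] An ordinary agent $i$ is joined to the main good $j$ of each concentrated $S$ she uses, with amount $x_{iS}$ and weight $w_i\lnd v_{ij}$.
\item[(E4)] An agent $i$ of type $\theta$ is joined to each offer $o$ of $\theta$, with amount $P_i\mu_o/M$ and weight $w_i\lnd(h_i\lambda_o)$.
\end{enumerate}
Compute a maximum weight matching that covers all left nodes and respects the capacities. An agent receives the good matched to her, or the goods matched to the slots of her ticket, or the goods matched to her own slots. Any other goods are given away arbitrarily.

\begin{algorithm}[H]
\caption{{\sc Round}$(\Pi)$}
\begin{algorithmic}[1]
\Require a set $\Pi$ of pins such that $\LP(\Pi)$ is feasible
\Ensure allocation $\pi$
\State Compute optimal primal and dual solutions of $\LP(\Pi)$.
\State Partition $\cala'$ into types (Step 1).
\State Create the offers of every type (Step 2).
\State \Return the allocation given by a maximum weight matching (Step 3)
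\end{algorithmic}
\end{algorithm}

There are at most $n$ types, and the numbers of offers and slots are polynomial because $x$ has polynomial support. Thus {\sc Round} runs in time polynomial in $|I|$, $1/\ve$, and the encoding length of $\Pi$. It never refers to $d$.

\subsection{Branching}

Set
\[
\tau=\frac{\ve^2}{50(\Phi+2)},\qquad Q=\lceil6/\tau\rceil,\qquad N=\lceil\Phi/\tau\rceil,
\]
and let $v_{\min}$ be the least positive utility. Given the dual solution of $\LP(\Pi)$ and a free agent $i$, compute an integer $k_i$ within distance $1$ of $\alpha_i/(w_i\ln2)$. The \emph{candidate pins} for $i$ are the one-good pin and all pattern pins $(2^k,Q,z)$ with
\[
k\in\Z,\qquad|k-k_i|\le6\Phi,\qquad v_{\min}/2\le2^k\le m,\qquad Qz_0\in\Z,\qquad0<\lambda(z)<2 .
\]

\begin{algorithm}[H]
\caption{{\sc Search}$(\Pi)$}
\begin{algorithmic}[1]
\If{$\LP(\Pi)$ is feasible}
  \State Record the allocation returned by {\sc Round}$(\Pi)$.
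  \If{$|\Pi|<N$ and this call of {\sc Round} has an ordinary agent}
    \State Let $i$ be an ordinary agent of maximum weight.
    \For{each candidate pin for $i$}
      \State Call {\sc Search} on $\Pi$ with this pin added.
    \EndFor
  \EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
{\sc Search}$(\emptyset)$ runs in $2^{(1/\ve)^{O(d)}}\poly(|I|)$ time.
\end{proposition}

\begin{proof}
A candidate pattern has $z_0<3$ and $\sum_{k\ge Q}z_k<3Q$, and $z_k=0$ for $k\ge3Q^2$. So an agent has $O(\Phi)\cdot Q^{O(Q)}$ candidate pins, each of encoding length $\poly(|I|,Q)$. The depth of the recursion is at most $N$, and $\Phi$, $Q$, and $N$ are all $(1/\ve)^{O(d)}$.
\end{proof}

\section{Analysis of Approximation Performance}\label{sec:analysis}

We first draw the consequences of dual feasibility, and then analyze {\sc Round} and {\sc Search} in turn.

\subsection{Prices and the Number of Types}

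Fix $\Pi$ such that $\LP(\Pi)$ is feasible. For a free agent $i$, put
\[
H_i=e^{\alpha_i/w_i},\qquad b_i(S)=\beta(S)/w_i,\qquad r_i(S)=\alpha_i/w_i+b_i(S)-c_i(S).
\]
The \emph{reduced cost} $r_i(S)$ is nonnegative for $S\in\calc_i$. By complementary slackness, it is zero if $i$ uses $S$. By (\ref{eq:profit}), we have $\ln v_i(S)-\ve\le c_i(S)\le\ln v_i(S)$. Since $e^\ve\le2$, it follows that
\begin{equation}\label{eq:dual}
H_i\,e^{b_i(S)-r_i(S)}\le v_i(S)\le2H_i\,e^{b_i(S)}\qquad(S\in\calc_i).
\end{equation}
The upper bound holds trivially for configurations of value zero as well.

\begin{lemma}\label{lem:price}
Let $i$ be a free agent, $S\in\calc_i$, and $r=r_i(S)$.
\begin{enumerate}
\item[(a)] If $S$ is spread for $i$, then $e^{b_i(S)}\le8qe^{2r}$ and $e^{-r}H_i\le v_i(S)\le16qe^{2r}H_i$.
\item[(b)] If $i$ is ordinary, then $1+v_i(S)\le50(r+2)/\ve$.
\end{enumerate}
\end{lemma}

\begin{proof}
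Write $s=v_i(S)$ and $b=b_i(S)$. Suppose that $S=S'+S''$ for configurations with $v_i(S')v_i(S'')\ge\kappa s^2$, where $\kappa>0$. Applying the upper bound in (\ref{eq:dual}) to $S'$ and $S''$, and the lower bound to $S$, we get
\begin{equation}\label{eq:split}
\kappa s^2\le4H_i^2e^b\le4s^2e^{2r-b},\qquad\text{and hence}\qquad e^b\le4e^{2r}/\kappa .
\end{equation}

(a) If some good in $S$ is worth at least $\eta s$, let $S'$ be one copy of it. Otherwise, add goods of $S$ to $S'$ one at a time until $v_i(S')\ge\eta s$, so that $v_i(S')\le2\eta s$. In both cases $\eta s\le v_i(S')\le(1-\eta)s$. Thus (\ref{eq:split}) holds with $\kappa=\eta/2$, which is the first claim. The second claim follows from (\ref{eq:dual}) and $b\ge0$.

(b) The claim is clear if $s<3$, so let $s\ge3$. As every good is worth at most $1$, we can choose $S'$ with $s/3\le v_i(S')\le2s/3$. Then (\ref{eq:split}) with $\kappa=2/9$ gives $b\le\ln18+2r\le3+2r$.

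Now divide $S$ greedily into full pieces with values in $[6H_i,6H_i+1)$ and a remainder of value less than $6H_i$. By (\ref{eq:dual}), every full piece contributes at least $\ln3>1$ to $b$. So there are at most $3+2r$ full pieces, and $s\le(4+2r)(6H_i+1)$. Since $i$ uses a configuration of value less than $4/\ve$, the lower bound in (\ref{eq:dual}) gives $H_i<4/\ve$. Therefore
\[
1+s\le(4+2r)(24/\ve+2)\le50(r+2)/\ve.\qedhere
\]
\end{proof}

By (\ref{eq:profit}) and Lemma~\ref{lem:price}(b) with $r=0$, we have
\begin{equation}\label{eq:slack}
c_i(S)\le\ln v_i(S)-\ve^2/200\qquad\text{whenever an ordinary agent $i$ uses $S$.}
\end{equation}
For $i\in\cala'$, Lemma~\ref{lem:price}(a) gives $H_i\le h_i$. It also shows that every spread $S$ she uses satisfies
\begin{equation}\label{eq:spread}
\beta(S)\le w_i\ln(8q),\qquad1\le v_i(S)/h_i\le16q .
\end{equation}

The next lemma is the only step of the analysis that uses the rank.

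\begin{lemma}\label{lem:types}
Every group has at most $q^{5d}$ types. For every type and every $(i,S)\in\Omega$,
\[
\frac12\le(1-3\eta)\frac{v_i(S)}{h_i}\le\lambda(z^S)\le a(S)\le16q .
\]
\end{lemma}

\begin{proof}
Let $i$ be any member of the group with top weight $W$, and let $j\in\calg_W$. Good $j$ occurs in a spread configuration used by some member, so $\beta_j\le W\ln(8q)$ by (\ref{eq:spread}). As $w_i\ge W/2$, we get $\beta_j/w_i\le\min\{2p_j,\,2\ln(8q)\}$.

Let $k=\lceil1/p_j\rceil$. Then $1\le k\le m$, so $k$ copies of $j$ form a configuration. Moreover, $k\beta_j/w_i\le(1/p_j+1)\beta_j/w_i\le2+2\ln(8q)$. Applying (\ref{eq:dual}) to this configuration and using $H_i\le h_i$, we obtain
\[
\frac{v_{ij}}{h_ip_j}\le\frac{kv_{ij}}{h_i}\le2e^2(8q)^2\le1000q^2 .
\]
Hence the points of Step 1 have $\ell_\infty$-norm at most $1000q^2$.

These points are the rows of a matrix obtained from $(v_{ij})$ by deleting and scaling rows and columns. They therefore span a space of dimension at most $d$. Within this space, the balls of radius $\eta^2/4$ around the centers are disjoint and lie in a ball of radius $1000q^2+\eta^2/4$. By comparing volumes, the number of centers is at most $(1+4000q^4)^d\le q^{5d}$.

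Two points of one type are at distance at most $\eta^2$. So $a_j\ge v_{ij}/h_i-\eta^2p_j$ for $i\in\theta$ and $j\in\calg_W$. For $(i,S)\in\Omega$, (\ref{eq:spread}) gives $p(S)\le\ln(8q)+1\le q$, and thus
\[
v_i(S)/h_i-\eta\le a(S)\le v_i(S)/h_i .
\]
The remaining claims follow from (\ref{eq:pattern}) and $1\le v_i(S)/h_i\le16q$.
\end{proof}

\subsection{Approximation Performance of {\sc Round}}

\begin{lemma}\label{lem:offers}
Let $\theta$ be a type.
\begin{enumerate}
\item[(a)] If an offer $o$ of $\theta$ is a good $j$, then $a_j\ge\lambda_o$. If it is a ticket, then every selection from its slots has $a$-value at least $\lambda_o$.
\item[(b)] $\displaystyle\sum_o\mu_o\ln\lambda_o\ge\sum_\Omega x_{iS}\ln\frac{v_i(S)}{h_i}-5\eta M-q^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For (O1) this is Lemma~\ref{lem:slots}(b), and for (O2) it is the definition of $J$. Consider (O3). All goods of nonzero class lie in $J$ and $z^S$ is integral, so the condition $\sum_{j\in J}y_j^S<1$ forces $z^S_k=0$ for $k\ne0$. Hence $a_j<\eta$ on the support of $y^S$, and $a(y^S)=\lambda(z^S)+\eta$. The part of $y^S$ in $J$ has $a$-value less than $\eta$, so the part outside $J$ has $a$-value at least $\lambda(z^S)\ge1/2$. By Lemma~\ref{lem:slots}(a) with $t=\eta\varphi$, every selection has $a$-value at least $\varphi/2-\eta\varphi\ge\eta\varphi$.

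(b) By the optimality of $\xi$ in (\ref{eq:sparse}), Lemma~\ref{lem:types}, and $\ln(1-3\eta)\ge-4\eta$,
\[
\sum_\Omega\xi_{iS}\ln\lambda(z^S)\ge\sum_\Omega x_{iS}\lnd\lambda(z^S)\ge\sum_\Omega x_{iS}\ln\frac{v_i(S)}{h_i}-5\eta M .
\]
Since $a(S)\le16q$, only the classes $0$ and $q,\dots,16q^3$ occur. So (\ref{eq:sparse}) has at most $16q^3$ nontrivial equations, and $\xi$ has at most $16q^3$ positive entries. In $\sum_o\mu_o\ln\lambda_o$, a positive entry contributes $\xi_{iS}\ln\lambda(z^S)$ if $\varphi=0$. Otherwise its contribution is smaller by
\[
\varphi\ln\frac{\lambda(z^S)}{\eta\varphi}\le\ln(16q^2)+1\le\frac q{16}.
\]
These losses sum to at most $q^4$.
\end{proof}

\begin{proposition}\label{prop:round}
Let $w^\circ$ be the largest weight of an ordinary agent, or $0$ if there is none. Then {\sc Round}$(\Pi)$ returns an allocation $\pi$ with
\[
\ln f(\pi)\ge\LP(\Pi)-\Phi w^\circ .
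\]
\end{proposition}

\begin{proof}
The amounts sum to $1$ at every left node, and to $\mu_o\le1$ at every ticket $o$. By (\ref{eq:pool}), the slots of the tickets of a type and the goods it offers together put an amount of at most $Y_j$ on good $j$. The other amounts at $j$ are covered by the remaining terms of the LP constraint for $j$. So the amounts at a good sum to at most $1$, and they form a fractional matching that covers the left nodes. By the integrality of bipartite matching, the matching of Step 3 exists, and its weight is at least that of this fractional matching.

We next bound $w_i\ln v_i(\pi_i)$ from below. Distinct slots are never matched to the same good of $\calg$, so the value of a selection made by the matching is the value of a set of goods.
\begin{itemize}
\item If $i$ is ordinary or has a one-good pin, then $w_i\ln v_i(\pi_i)$ is at least the weight of her matching edge. For (E4), this follows from Lemma~\ref{lem:offers}(a) and $v_{ij}\ge h_ia_j$.
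\item If $i$ has a pattern pin, then $\ln v_i(\pi_i)$ is at least her profit, by Lemma~\ref{lem:slots}(b).
\item If $i$ is rich, her slots yield a value $X\in[u_i-1,u_i+1]$, where $u_i\ge4/\ve$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we have
\[
w_i\ln X\ge w_i(\ln u_i-u_i^{-2}-1)+w_iX/u_i .
\]
The last term is the weight of the matching edges at her slots.
\end{itemize}
Thus $\ln f(\pi)$ is at least the weight of the matching plus constants for the rich and the pattern-pinned agents. This remains true when we replace the matching by the fractional matching. We compare the resulting expression with $\LP(\Pi)$ term by term.

A pinned agent contributes exactly her term of the LP objective. A rich agent contributes $w_i(\ln u_i-u_i^{-2})$. This is at least her term, because concavity and $u_i\ge4/\ve$ give
\[
\sum_Sx_{iS}c_i(S)\le g_{\ve/2}(u_i)\le\ln u_i-\frac{\ve}{4u_i}\le\ln u_i-\frac1{u_i^2}.
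\]
An edge (E3) has weight at least $w_i(\ln v_i(S)-3\eta)\ge w_ic_i(S)$, by (\ref{eq:eta}) and (\ref{eq:slack}).

It remains to consider the edges (E4) of a type $\theta$ in the group with top weight $W$. Let $\bar w=\sum_{i\in\theta}w_iP_i/M$. Then $\bar w\le W$, and $w_i\le(1+\eta)\bar w$ for $i\in\theta$. These edges contribute at least
\begin{align*}
&\sum_{i\in\theta}w_iP_i(\ln h_i-\eta)+\bar w\sum_o\mu_o\ln\lambda_o\\
&\quad\ge\sum_\Omega x_{iS}\Bigl(w_i\ln h_i+\bar w\ln\frac{v_i(S)}{h_i}\Bigr)-6\eta\bar wM-q^4W&&\text{(by Lemma~\ref{lem:offers}(b))}\\
&\quad\ge\sum_\Omega w_ix_{iS}\ln v_i(S)-\eta(6+\ln(16q))\,\bar wM-q^4W&&\text{(by (\ref{eq:spread}))}\\
&\quad\ge\sum_\Omega w_ix_{iS}c_i(S)-q^4W,&&\text{(by (\ref{eq:eta}) and (\ref{eq:slack}))}
\end{align*}
where the last step uses $\bar wM=\sum_\Omega w_ix_{iS}$.

The top weights of successive groups decrease by a factor of at least $1+\eta$, so they sum to at most $(q+1)w^\circ$. By Lemma~\ref{lem:types}, the total loss is at most $q^{5d}q^4(q+1)w^\circ\le\Phi w^\circ$.
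\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $c=1/221$ and $\ve_0=w_{\max}^{c/d}$, where $d$ is computed by Gaussian elimination. If $\ve_0\ge1/4$, any allocation satisfies the claim. Otherwise, let $1/\ve=\lfloor1/\ve_0\rfloor$, so that $\ve_0\le\ve\le2\ve_0$, and run {\sc Round}$(\emptyset)$. Since $1/\ve\le1/w_{\max}\le n$, the running time is a fixed polynomial in $|I|$.

An optimal allocation is feasible for $\LP(\emptyset)$, so $\LP(\emptyset)\ge\ln\OPT-\ve$ by (\ref{eq:profit}). Also, $\Phi w_{\max}\le\ve^{-220d}\ve^{221d}\le\ve$. Proposition~\ref{prop:round} now gives $f(\pi)\ge e^{-2\ve}\OPT\ge(1-4\ve_0)\OPT$.
\end{proof}

\subsection{Approximation Performance of {\sc Search}}

Fix any allocation $\pi^*$ in which $s_i=v_i(\pi_i^*)$ is positive for all $i$, and let $V^*=\sum_iw_ig_\ve(s_i)$. Call a pin for agent $i$ \emph{correct} if $\ve/(1+s_i)\ge\tau$ and some fractional bundle $y_i\le\pi_i^*$ satisfies the pin with profit at least $g_\ve(s_i)$.

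\begin{lemma}\label{lem:branch}
Suppose that all pins in $\Pi$ are correct. Then $\LP(\Pi)$ is feasible and $\LP(\Pi)\ge V^*$. If the output $\pi$ of {\sc Round}$(\Pi)$ has $\ln f(\pi)<V^*$, then there is an ordinary agent, and every ordinary agent of maximum weight has a correct candidate pin.
\end{lemma}

\begin{proof}
Give each free agent $i$ the configuration $\pi_i^*$, and give each pinned agent the bundle $y_i$ from the definition of correctness. This is a feasible solution of value at least $V^*$.

Suppose that $\ln f(\pi)<V^*$. Proposition~\ref{prop:round} gives $0\le\LP(\Pi)-V^*<\Phi w^\circ$, so there is an ordinary agent. Let $i$ be one with $w_i=w^\circ$. The gap between the dual optimum and the value of the above solution is a sum of nonnegative complementary slackness terms, one of which is $w_ir_i(\pi_i^*)$. Hence $r_i(\pi^*_i)<\Phi$. Lemma~\ref{lem:price}(b) then gives $\ve/(1+s_i)\ge\tau$.

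If $\pi_i^*$ is concentrated with main good $j$, then $s_i\le2$, and
\[
\lnd v_{ij}\ge\ln s_i-3\eta\ge\ln s_i-\ve/3\ge g_\ve(s_i).
\]
So the one-good pin is correct.

If $\pi_i^*$ is spread, then Lemma~\ref{lem:price}(a) gives $|\ln s_i-\alpha_i/w_i|\le2\Phi+\ln(16q)\le3\Phi$. Hence $k=\lfloor\log_2s_i\rfloor$ satisfies $|k-k_i|\le3\Phi/\ln2+2\le6\Phi$, and $h=2^k$ lies in $[v_{\min}/2,m]$. Consider the $(v_i/h,Q)$-pattern of $\pi^*_i$. Obtain $y_i$ from $\pi_i^*$ by scaling down the goods of class $0$ so that the coordinate $z_0$ is rounded down to a multiple of $1/Q$. The pattern $z$ of $y_i$ is integral. By (\ref{eq:pattern}) and $1\le s_i/h<2$,
\[
(1-3/Q)\,s_i/h\le\lambda(z)<2 .
\]
So $(h,Q,z)$ is a candidate pin. Its profit is at least $\ln s_i-6/Q\ge\ln s_i-\tau\ge g_\ve(s_i)$, and so it is correct.
\end{proof}

\begin{proposition}\label{prop:search}
{\sc Search}$(\emptyset)$ records an allocation $\pi$ with $\ln f(\pi)\ge\sum_iw_ig_{2\ve}(s_i)$.
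\end{proposition}

\begin{proof}
We may assume that no recorded allocation has $\ln f(\pi)\ge V^*$. By Lemma~\ref{lem:branch}, the recursion then contains a path $\emptyset=\Pi_0,\Pi_1,\dots,\Pi_N$ on which all pins are correct. Here $\Pi_t$ adds a pin for an ordinary agent $i_t$ of maximum weight in the call {\sc Round}$(\Pi_{t-1})$. The agents $i_1,\dots,i_N$ are distinct.

Choose $t$ minimizing $w_{i_t}$, and let $\pi$ be the output of {\sc Round}$(\Pi_{t-1})$. We have $\Phi/N\le\tau\le\ve/(1+s_{i_l})$ for every $l$. Proposition~\ref{prop:round} therefore gives
\[
\ln f(\pi)\ge V^*-\Phi w_{i_t}\ge V^*-\frac\Phi N\sum_{l=1}^Nw_{i_l}\ge V^*-\sum_{i\in\cala}\frac{\ve w_i}{1+s_i}=\sum_{i\in\cala}w_ig_{2\ve}(s_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Let $\pi^*$ attain $\OPT_\ve$, which is positive. Run {\sc Search}$(\emptyset)$ with $\ve'=1/\lceil3/\ve\rceil$ in place of $\ve$. Evaluate $\ln f$ on every recorded allocation with absolute error at most $\ve'/(2m+2)$, and return an allocation $\pi$ with the largest estimate. This choice loses at most $\ve'/(m+1)\le\sum_iw_i\ve'/(1+s_i)$. By Proposition~\ref{prop:search} and (\ref{eq:g}),
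\[
\ln f(\pi)\ge\sum_iw_ig_{3\ve'}(s_i)\ge\sum_iw_ig_\ve(s_i)\ge\ln\OPT_\ve .
\]
The running time is given by Proposition~\ref{prop:time}.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

All weights in this section are equal. Besides Theorem~\ref{thm:petrank}, we use the strong NP-hardness of {\sc 3-Partition} \cite{GJ79} in the following form. There is a constant $K_0$ such that, given $n\ge2$, an integer $T\le n^{K_0}$, and positive integers of size at most $T$ with sum $nT$, it is NP-hard to decide whether they can be split into $n$ parts of sum $T$.

Divide these integers by $T$ and regard them as the utilities of $n$ identical agents. We call the result the \emph{partition instance}. If $n$ nonnegative integers with sum $nT$ are not all equal, then their product is at most $T^{n-2}(T+1)(T-1)$. So the optimal value of the partition instance is $1$ in the positive case and at most $(1-T^{-2})^{1/n}$ in the negative case.

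\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose first that $d(n)\ge7$. Take an instance of the problem in Theorem~\ref{thm:petrank} with $n$ triples. We may assume that $2\le k\le n\le\Delta k$. Let $d=d(n)$ and
\[
D=\min\{\lfloor(d-4)/3\rfloor,\ \lceil\log_2k\rceil\},\qquad B=8\lceil k^{1/D}\rceil .
\]
If the first term attains the minimum, then $D\ge d/9$. Otherwise $B\le16$. In both cases $B^2\le256\,n^{18/d}$.

The grid $\{1,\dots,B\}^D$ has at least $8^Dk$ and at most $16^Dk\le16k^5$ points. An integer vector with squared Euclidean norm at most $D$ has $\ell_1$-norm at most $D$, so there are at most $2^D\binom{2D}{D}\le8^D$ such vectors. Hence a greedy scan finds, in polynomial time, $k$ grid points whose pairwise squared distances exceed $D$. Let $\psi$ map each of the three ground sets bijectively onto these points.

The agents are the triples. There are $n-k$ \emph{large goods}, each of utility $1$ for everybody, and there is one good for each of the $3k$ elements. For a triple $t$ and an element $e$, let $t(e)$ be the element of $t$ in the same ground set as $e$, and define
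\[
v_{te}=\frac13\Bigl(1-\frac{\|\psi(e)-\psi(t(e))\|_2^2}{DB^2}\Bigr).
\]
Then $v_{te}=1/3$ if $e\in t$, and $0\le v_{te}\le(1-B^{-2})/3$ otherwise.

View a column of the utility matrix as a function of $t=(t_1,t_2,t_3)$. It is a linear combination of the constant function, the coordinates of $\psi(t_l)$, and the functions $\|\psi(t_l)\|_2^2$, for $l=1,2,3$. So the rank is at most $3D+4\le d$.

If there are $k$ disjoint triples, give them their own elements and give every other agent a large good. This shows that $\OPT\ge1$.

Now suppose that there are at most $(1-\gamma)k$ disjoint triples, and let $\pi$ be an allocation with $f(\pi)>0$. Let $\sigma_t$ be the number of large goods in $\pi_t$ plus one third of the number of other goods in $\pi_t$. Then $\sum_t\sigma_t=n$, and $\ln v_t(\pi_t)\le\ln\sigma_t\le\sigma_t-1$ for all $t$.

At least $k$ agents have no large good, and the agents with $\pi_t=t$ are disjoint triples. So at least $\gamma k$ agents have no large good and have $\pi_t\ne t$. Consider such an agent.
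\begin{itemize}
\item If $\sigma_t\ne1$, then $|\sigma_t-1|\ge1/3$, and so $\ln\sigma_t\le\sigma_t-1-0.04$.
\item If $\sigma_t=1$, then $\pi_t$ contains an element outside $t$, and so $v_t(\pi_t)\le1-1/(3B^2)$.
\end{itemize}
As $B\ge8$, both cases give $\ln v_t(\pi_t)\le\sigma_t-1-1/(3B^2)$. Averaging over all agents, we obtain
\[
\ln f(\pi)\le-\frac{\gamma k}{3B^2n}\le-\frac{\gamma}{768\Delta}\,n^{-18/d}.
\]
Hence $\OPT<1-c'n^{-18/d}$ for $c'=\gamma/(2000\Delta)$.

Finally, if $d\le6$ is a constant, we use the partition instance, which has rank one. In the negative case its optimal value is at most $1-1/(nT^2)\le1-n^{-(2K_0+1)}$. The theorem follows with $C=\max\{18,\,6(2K_0+1)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $d(n)=o(\log n)$ and fix $0<\ve\le1/2$. If the rank $d$ of the given instance satisfies $4n^{-c/d}\le\ve$, we apply Theorem~\ref{thm:poly}. Otherwise $n$ is bounded by a function of $\ve$. So is $d\le n$, and we apply Theorem~\ref{thm:scheme}.

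For the second claim, we may take $\kappa$ rational. Apply the reduction of Theorem~\ref{thm:hard} with $d(n)=\max\{7,\lfloor\kappa\log_2n\rfloor\}$. For all but finitely many inputs, the rank is at most $\kappa\log_2n$. The gap $c'n^{-C/d(n)}$ is bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) We may assume that $\OPT>0$. Let $\mu$ be the total utility of the goods divided by $n$, so that $\OPT\le\mu$ by the AM--GM inequality. If $\mu\le2v_{\max}$, the claim follows from $\OPT_\ve\ge(1-\ve)\OPT$. Otherwise, we use the fact that every bundle of an optimal allocation is worth more than $\mu-v_{\max}$ \cite[Lemma~5]{IK22}, and hence more than $\mu/2$. This gives
\[
\OPT_\ve\ge(1-2\ve v_{\max}/\mu)\OPT\ge\OPT-2\ve v_{\max}.
\]

(b) We may assume that $K$ is a positive integer. Take a partition instance and let $R=2nT^2(K+1)$. Add $n$ new agents and $nR^2$ new goods. A new agent has utility $1$ for each new good and $0$ for each old good, and an old agent has utility $0$ for each new good. This instance has polynomial size, rank two, and $v_{\max}=1$. In the positive case, $\OPT=R$. In the negative case,
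\[
\OPT\le R(1-T^{-2})^{1/(2n)}\le R-\frac{R}{2nT^2}=R-K-1 .
\]
An allocation with additive error at most $K$ therefore distinguishes the two cases.

(c) Theorem~\ref{thm:petrank} yields a polynomial-time reduction from 3-SAT with $\nu$ variables to instances with $n\le\nu^{K_1}$ triples, for an absolute constant $K_1$. Let $c''=1/(36K_1)$ and fix $d\ge7$. Apply the reduction of Theorem~\ref{thm:hard}, and run the assumed scheme with a rational $\ve$ between $c'n^{-18/d}/2$ and $c'n^{-18/d}$. Its output decides satisfiability. Since $(1/\ve)^{c''d}=O(n^{18c''})=O(\sqrt\nu)$, this takes $2^{O(\sqrt\nu)}$ time, contradicting ETH.
\end{proof}

\end{document}
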